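\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\newcommand{\B}{\mathscr B}

\begin{document}

\title[Unstable poles of an anti-stable wave]{A semicircle law for the unstable poles of an anti-stable wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many unstable poles a damped wave equation can have when one end is impedance matched and the other carries an inertia $\alpha>0$ with anti-damping $q$. The existing classification of this drillstring model allows at most two. We show that the number is unbounded, and determine it for all parameters up to an absolute additive constant. As a function of $q$ it follows a semicircle law, and its maximum over $q$ and the damping is $c_*\alpha^{-1/2}+O(1)$ with $c_*\approx 0.2047$. For $\alpha\ge 1/7$ we prove that the bound two is correct. We also show that, for given damping, exactly one PI controller keeps the number of unstable closed-loop poles bounded over all $q$ and $\alpha$. It leaves at most two, and none for $q\le1$.
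\\

\noindent
{\bf Key words:} Wave equation $\cdot$ anti-damping boundary $\cdot$ unstable poles $\cdot$ destabilization by damping $\cdot$ PI control $\cdot$ torsional vibrations
\end{abstract}
\maketitle

\section{Introduction}
We study the poles of the boundary control system
\begin{align}
\label{system}
G:\qquad
\begin{split}
x_{tt}(\xi,t)&=x_{\xi\xi}(\xi,t)-2\lambda x_t(\xi,t),\qquad 0<\xi<1,\\
x_\xi(1,t)&=-x_t(1,t)+u(t),\\
\alpha x_{tt}(0,t)&=x_\xi(0,t)+qx_t(0,t),
\end{split}
\end{align}
with outputs $y_1=x_t(0,t)$ and $y_2=x_t(1,t)$. This is the linearized drillstring model of Apkarian and Noll \cite{AN}. Throughout, $\lambda>0$ is the viscous damping, $\alpha>0$ is the inertia of the bit relative to that of the string, and $q\in\mathbb R$ is the anti-damping due to friction at the bit. With $\sigma^2=s^2+2\lambda s$, the transfer function is $G=[1/d\,;\,n/d]$, where
\begin{align}
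\label{dn}
\begin{split}
d(s)&=(s+2\lambda+\alpha s^2-qs)\frac{\sinh\sigma}{\sigma}+(1+\alpha s-q)\cosh\sigma,\\
n(s)&=\cosh\sigma+(\alpha s^2-qs)\frac{\sinh\sigma}{\sigma}.
\end{split}
\end{align}
The number $n_p=n_p(q,\alpha,\lambda)$ of unstable poles is the number of zeros of $d$ in the closed right half plane $\Cp$, counted with multiplicity. Any Nyquist certificate for a controller needs this number. How large can it be?

According to \cite[Thm.~1]{AN} it is finite. In \cite[Sect.~4]{AN} it is further asserted that $n_p\in\{0,1,2\}$, and that only five patterns occur as $\lambda$ varies. This is supported by an analysis of the crossings at $s=0$ and by numerically computed zones. It is also what one would expect, since for $\lambda=0$ the only pole is $(q-1)/\alpha$. We shall see that the assertion is false in general. The designs in \cite{AN} are not affected, as $n_p$ is computed there for each scenario.

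Counting formulas of St\'ep\'an--Hassard type have been extended to $2\times2$ hyperbolic systems in \cite{BABM}. They have to be evaluated for each given system.

For equations with one delay, the frequencies where the delayed and undelayed terms have equal modulus govern stability switches \cite{CG}, and delimit the weakly unstable spectrum for large delay \cite{LWY}. We borrow this idea in section \ref{band}. System (\ref{system}) is not such an equation, however, and we need estimates which are uniform in three parameters.

Lyapunov methods give sufficient conditions for stability of related models under PI control \cite{BGS,CNR}, and under velocity feedback when the anti-damping is small \cite{VFP}.

None of these works bounds $n_p$ over the parameter space. We prove the following.
\begin{itemize}
\item[(a)] For all $q$, $\alpha>0$ and $\lambda>0$, up to an error bounded by an absolute constant,
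\[
n_p\approx\frac{2}{\pi\alpha}\sqrt{\Big(\alpha h(\lambda)-\big(q-1-\alpha k(\lambda)\big)^2\Big)_+}
\]
with elementary functions $h,k$ (Theorem \ref{main}).
\item[(b)] Consequently $\max_{q,\lambda}n_p=c_*\alpha^{-1/2}+O(1)$ with $c_*\approx0.2047$. The number $n_p$ is unbounded even on $0<q<1$, where the undamped system is stable (Corollary \ref{max}).
\item[(c)] If $\alpha\ge1/7$, then $n_p\le2$ for all $q$ and $\lambda$ (Theorem \ref{heavy}). This covers the five scenarios of \cite{AN}.
\item[(d)] With $u=-(\lambda/s)y_2$ the closed loop has $0$ or $2$ unstable poles for every $q$ and $\alpha$, and none if $q\le1$. For any other well-posed static or PI feedback the number is unbounded over $(q,\alpha)$ (Theorems \ref{PI} and \ref{unique}).
\end{itemize}

Section \ref{imp} introduces the impedance of the string, and section \ref{band} relates $n_p$ to the length of a frequency band. That length is computed in section \ref{semi}. Heavy bits are treated in section \ref{pattern}, and feedback in section \ref{stab}.

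\section{Impedance of the string}
\label{imp}
Let $\tau=1-\xi$ be the distance from the top. Primes denote derivatives in $\tau$. For $u=0$, the Laplace transformed wave equation and the top boundary condition are solved by
\[
v(\tau,s)=\cosh\sigma\tau+s\,\frac{\sinh\sigma\tau}{\sigma}.
\]
The impedance at depth $\tau$ is
\begin{equation}
\label{Z}
Z=\frac{v'}{sv}=1+\frac{2\lambda}{s+\sigma\coth\sigma\tau},\qquad Z'=s+2\lambda-sZ^2,\qquad Z|_{\tau=0}=1.
\end{equation}
Unless $\tau$ is mentioned, we take $\tau=1$. Then $Z-1$ is the function $\Phi$ of \cite{AN}, and
\[
d=vF,\qquad F(s):=Z(s)+\alpha s-q.
\]

For $s\in\Cp\setminus\{0\}$ put
\[
z=\sqrt{1+2\lambda/s},\qquad \sigma=sz,\qquad r=\frac{z-1}{z+1},\qquad \zeta=re^{-2\sigma}.
\]
Here $\Re z>0$ and $\Re\sigma>0$, so $|\zeta|<1$. We have
\begin{equation}
\label{refl}
v=\frac{z+1}{2z}e^{\sigma}(1+\zeta),\qquad Z=z\,\frac{1-\zeta}{1+\zeta},\qquad F=\frac{P-\zeta Q}{1+\zeta},
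\end{equation}
where $P=z+\alpha s-q$ and $Q=z-\alpha s+q$. As $v=1$ at $s=0$, the function $v$ has no zero in $\Cp$. Hence $n_p$ is the number of zeros of $F$ in $\Cp$. Moreover $Z\to1$, and so $F\sim\alpha s$, as $s\to\infty$ in $\Cp$.

Near the origin, $s+\sigma\coth\sigma=1+(1+\frac23\lambda)s+(\frac13-\frac4{45}\lambda^2)s^2+\dots$, which gives
\begin{equation}
\label{origin}
Z(s)=1+2\lambda-\mu_0s+\mu_1s^2+\dots,\qquad \mu_0=2\lambda+\tfrac43\lambda^2,\quad \mu_1>0.
\end{equation}
In particular, a zero of $F$ at $s=0$ has order at most two.

For $s=j\omega$, $\omega>0$, we write $\sigma=a+jb$ and use $b\in(0,\infty)$ as frequency variable. From $b^2-a^2=\omega^2$ and $ab=\lambda\omega$ we get, with $\delta=\lambda/b$ and $c=\sqrt{1+\delta^2}$,
\begin{equation}
\label{axis}
a=\frac\lambda c=(\lambda^{-2}+b^{-2})^{-1/2},\qquad \omega=\frac bc,\qquad z=c-j\delta,\qquad |\zeta|=\frac{\delta}{c+1}e^{-2a}.
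\end{equation}
Both $a$ and $\omega$ increase with $b$, while $c$ decreases. We also write
\[
Z=R-j\omega\mu,\qquad v=|v|e^{j\vartheta},
\]
with $R,\mu$ real, and with $\vartheta$ continuous in $\tau$ and zero at $\tau=0$.

\begin{lemma}
\label{basic}
Let $\omega>0$. For $0<\tau\le1$ we have $R>0$, $\mu>0$, $\vartheta'>0$ and $0<-\arg Z\le\vartheta$. At $\tau=1$ we have $R|v|^2\ge1+2\lambda$.
\end{lemma}

\begin{proof}
Since $\Im\sigma^2>0$, the partial fraction expansion of $\coth$ gives $\Im(\sigma\coth\sigma\tau)>0$. Thus $\mu>0$ by (\ref{Z}). Taking imaginary parts in $(\bar vv')'=|v'|^2+\sigma^2|v|^2$ yields $R|v|^2=1+2\lambda\int_0^\tau|v|^2$. Now $v'/v=\omega^2\mu+j\omega R$ shows that $\vartheta'>0$ and $|v|\ge1$, which proves the last claim. Finally, $Zv=v'/s$ equals $1$ at $\tau=0$, and its logarithmic derivative $(s+2\lambda)/Z$ has positive imaginary part. Hence $\arg Z+\vartheta\ge0$.
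\end{proof}

\section{The amplified band}
\label{band}
In this section and the next, all constants implied by $O(\cdot)$ are independent of $q,\alpha,\lambda$.

A wave which makes one round trip through the string is multiplied by $\zeta Q/P$. We therefore call
\[
\B=\{b>0:\ |P|<|\zeta Q|\}
\]
the {\it amplified band}, and denote its Lebesgue measure by $|\B|$.

\begin{proposition}
\label{count}
$n_p=\frac2\pi|\B|+O(1)$.
\end{proposition}

\begin{proof}
1) We have $c=\lambda/a$, $\delta^2=c^2-1$, $\omega\delta=a$ and $\omega^2=a^4/(\lambda^2-a^2)$. So $|P|^2$ and $|rQ|^2$ are rational functions of $a\in(0,\lambda)$. After clearing denominators, $|P|^2-|\zeta Q|^2$ becomes $p_1(a)-p_2(a)e^{-4a}$, with real polynomials of degree $O(1)$. It does not vanish identically, because $|P|>|\zeta Q|$ for large $b$. By Rolle's theorem it has at most $\deg p_1+\deg p_2+1$ zeros, counted with multiplicity. These cut $(0,\infty)$ into $O(1)$ open $b$-intervals. On each of them either $|P|<|\zeta Q|$ or $|P|>|\zeta Q|$.

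Since $|P|^2-|\zeta Q|^2=\Re\big[(P-\zeta Q)\overline{(P+\zeta Q)}\big]$, this function vanishes at least to the same order as $F(j\omega)$. Together with (\ref{origin}), this shows that $F$ has $O(1)$ zeros on $j\mathbb R$.

2) Let $\Delta$ be the sum of the increments of $\arg F(j\omega)$ over the intervals of 1). Apply the argument principle on a large half disk, indented at the zeros on $j\mathbb R$. As $F\sim\alpha s$ and $F(\bar s)=\overline{F(s)}$, we get $n_p=-\Delta/\pi+O(1)$.

3) With $\chi=c+\delta$ we have $2c=\chi+\chi^{-1}$ and $2\delta=\chi-\chi^{-1}$. Hence $P$ and $rQ$ are complex rational functions of degree $O(1)$ of the real variable $\chi$, which is monotone in $b$. On an interval where such a function has no zero or pole, its argument changes by $O(1)$, since each linear factor contributes at most $\pi$. Outside and inside $\B$ we write, respectively,
\[
F=P\,\frac{1-\zeta Q/P}{1+\zeta},\qquad F=-rQ\,e^{-2\sigma}\,\frac{1-P/(\zeta Q)}{1+\zeta}.
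\]
In both fractions, numerator and denominator have positive real part. So an interval $I$ contributes $O(1)$ to $\Delta$ in the first case, and $-2|I|+O(1)$ in the second.
\end{proof}

The band has a description without oscillating terms. Put $T=\sqrt{\lambda/\alpha}$ and
\[
\Gamma=1+\frac{\delta^2}{1+c\tanh2a},\qquad
\Theta=\frac{c\sqrt{1+2\delta^2}}{\cosh2a+c\sinh2a},\qquad
V=\frac{q-\Gamma}{\alpha},\qquad W=\frac{T^2}{b}=\frac\delta\alpha .
\]

\begin{lemma}
\label{disc}
We have $b\in\B$ if and only if
\begin{equation}
\label{D}
D(b):=c^2V^2+(b-\Gamma W)^2-\Theta^2W^2<0.
\end{equation}
Moreover $\Gamma=cm$ with $m=(1+|\zeta|^2)/(1-|\zeta|^2)$, and $\Theta\le\sqrt2\,c/\sinh2a$. If $(1+\lambda)\delta^2=O(1)$, then with $\rho=e^{-2\lambda}$,
\begin{equation}
\label{exp}
\Gamma=1+\tfrac12(1+\rho^2)\delta^2+O(\delta^4),\qquad \Theta=\rho\,\big(1+O((1+\lambda)\delta^2)\big).
\end{equation}
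\end{lemma}

\begin{proof}
With $w=q-j\alpha\omega$, the condition $b\in\B$ reads $|z-w|<|\zeta||z+w|$. This is equivalent to $|w-mz|^2<(m^2-1)|z|^2$. By (\ref{axis}),
\[
m=\frac{c\cosh2a+\sinh2a}{\cosh2a+c\sinh2a}=\frac\Gamma c,\qquad m^2-1=\frac{\delta^2}{(\cosh2a+c\sinh2a)^2}.
\]
Multiplying the inequality by $c^2/\alpha^2$ gives (\ref{D}). The bound on $\Theta$ follows from $1+2\delta^2\le2c^2$.

For (\ref{exp}), note that $\lambda-a=(c-1)a\le a\delta^2/2$. This gives $e^{-2a}=\rho(1+O(\lambda\delta^2))$ and $0\le\tanh2\lambda-\tanh2a\le a\delta^2/\cosh^22a=O(\delta^2)$. It remains to use $\cosh2a+c\sinh2a=e^{2a}(1+O(\delta^2))$ and $1/(1+\tanh2\lambda)=(1+\rho^2)/2$.
\end{proof}

\section{Number of unstable poles}
\label{semi}
Damping spoils the impedance match at the top, which now reflects with coefficient $r\approx\lambda/2s$. This is small at high frequency. But $P\approx1-q+\alpha s+\lambda/s$ is equally small when $q\approx1$ and $\omega$ is of order $T$, so that a long amplified band can form. To quantify this, let
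\[
h(\lambda)=2\lambda\Big(1-\sqrt{1-e^{-4\lambda}}\Big),\qquad k(\lambda)=\frac{\lambda\,(1+e^{-4\lambda})}{2\sqrt{1-e^{-4\lambda}}}.
\]

\begin{theorem}
\label{main}
There is an absolute constant $C$ such that for all $q\in\mathbb R$, $\alpha>0$, $\lambda>0$,
\[
\left|\,n_p(q,\alpha,\lambda)-\frac{2}{\pi\alpha}\sqrt{\Big(\alpha h(\lambda)-\big(q-1-\alpha k(\lambda)\big)^2\Big)_+}\,\right|\le C.
\]
\end{theorem}

\begin{proof}
Put $\nu=\sqrt{1-\rho^2}$ and
\[
H=\sqrt{h/\alpha}=T\sqrt{2(1-\nu)},\qquad E=\frac{q-1}{\alpha}-k,\qquad Y=\sqrt{(H^2-E^2)_+}.
\]
Since $1-\nu=\rho^2/(1+\nu)$, we have $\rho T\le H\le\sqrt2\rho T$. By Proposition \ref{count} we must show $|\B|=Y+O(1)$. We may replace $\B$ by $\B_*=\B\cap(b_*,\infty)$, where $b_*\ge3$ is a large absolute constant.

1) We claim that
\begin{equation}
\label{low}
b\ge\nu T/2\quad\text{on }\B_*.
\end{equation}
By (\ref{D}), $|b^2/T^2-\Gamma|<\Theta$ on $\B$. If $\lambda\le1$ and $b_*$ is large enough, (\ref{exp}) gives
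\[
\Gamma-\Theta\ge1-\rho-O(\lambda^2/b_*^2)\ge(1-\rho)/2\ge\nu^2/4 .
\]
If $\lambda\ge1$, then $a>0.9$, and Lemma \ref{disc} gives
\begin{equation}
\label{big}
\Big|\frac{b^2}{cT^2}-m\Big|<\frac{\sqrt2}{\sinh2a}<\frac12,\qquad 1\le m=1+O(e^{-4a}).
\end{equation}
In both cases (\ref{low}) follows.

2) Suppose $\rho T\le1$. Then $Y\le\sqrt2$, and we need $|\B_*|=O(1)$. For $\lambda\le1$ this holds because $T\le e^2$ and $b^2<(\Gamma+\Theta)T^2=O(1)$ on $\B_*$.

Let $\lambda\ge1$, and let $b_1<b_2$ lie in $\B_*$, with corresponding values $a_1<a_2$. By (\ref{big}), $\log(b^2/cT^2)=O(e^{-2a_1})$ at both points. As $c$ decreases, $\log(b_2/b_1)=O(e^{-2a_1})$. Hence $b_2-b_1=O(b_1e^{-2a_1})$. If $b_1\le\lambda^{3/2}$, then $a_1\ge b_1^{2/3}/\sqrt2$ by (\ref{axis}), so this is $O(1)$. If $b_1>\lambda^{3/2}$, then $\lambda\delta^2\le1$ at $b_1$. Thus $e^{-2a_1}=O(\rho)$, and $b_1=O(T)$ by (\ref{big}). Again $b_2-b_1=O(1)$.

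3) From now on $\rho T\ge1$, so that $H\ge1$. We use the Cauchy--Schl\"omilch substitution
\[
X=b-\nu T^2/b,\qquad b=\tfrac12\big(X+\sqrt{X^2+4\nu T^2}\big).
\]
It has the properties
\begin{equation}
\label{CS}
(b-W)^2-\rho^2W^2=X^2-H^2,\qquad |\{b>0:|X|<\ell\}|=\ell\quad(\ell\ge0).
\end{equation}
We shall prove that
\begin{equation}
\label{key}
D(b)=X^2+E^2-H^2+O(1+|X|)
\end{equation}
whenever (i) $b\in\B_*$, or (ii) $X^2+E^2\le H^2$.

In case (ii), (\ref{CS}) gives $|b-W|\le\rho W$, hence $b^2\ge(1-\rho)T^2$. So $b\ge\nu T/2$ in both cases. Let $L=1+\lambda$. Using $\lambda/\nu^2\le L$ and $k\le\lambda/\nu$, we obtain
\begin{equation}
\label{small}
\delta W\le4L,\qquad \max\{\delta,k/b\}\le2L/T=O(L\rho/H).
\end{equation}
Since $\rho L^3=O(1)$, the expansions (\ref{exp}) apply. We also have $\delta^2=O(\rho)$ and $\Theta=O(\rho)$.

4) In either case one of $b-\Gamma W$ and $b-W$ is $O(\rho W)$. Their difference is $O(\delta^2W)$, so both are $O(\rho W)$. By (\ref{exp}) and (\ref{small}),
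\[
(b-\Gamma W)^2-(b-W)^2=O(\rho\,\delta^2W^2)=O(1),\qquad(\Theta^2-\rho^2)W^2=O(\rho^2L\,\delta^2W^2)=O(1).
\]
With (\ref{CS}) this gives $D=c^2V^2+X^2-H^2+O(1)$. So $X$ and $V$ are $O(H)$ in case (i), while $X$ and $E$ are $O(H)$ in case (ii).

Next, $(1+\rho^2)\delta^2/2\alpha=k\nu T^2/b^2=k-kX/b$. Therefore (\ref{exp}) and (\ref{small}) yield
\[
V=E+kX/b+O(\delta^3W)=E+O\big((1+|X|)/H\big).
\]
Thus $V$ and $E$ are both $O(H)$ in either case, and $V^2=E^2+O(1+|X|)$. Finally $(c^2-1)V^2=O(\delta^2H^2)=O(1)$. This proves (\ref{key}).

5) Let $C_1$ be a sufficiently large absolute constant. If $b\in\B_*$, then $D<0$, and (\ref{key}) gives $|X|<Y+C_1$. Conversely, let $|X|<Y-C_1$. Then (ii) holds and $H^2-E^2-X^2>C_1(C_1+2|X|)$, so $D<0$ by (\ref{key}). Now (\ref{CS}) shows $|\B|=Y+O(1)$.
\end{proof}

The function $h$ is positive and tends to $0$ at both ends of $(0,\infty)$. Its maximum is $h_*\approx0.1034$, attained at $\lambda\approx0.216$. Since the error in Theorem \ref{main} is uniform, we may maximize the main term, and obtain the following

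\begin{corollary}
\label{max}
For all $\alpha>0$,
\[
\max_{q\ge0,\ \lambda>0}n_p(q,\alpha,\lambda)=\frac{c_*}{\sqrt\alpha}+O(1),\qquad c_*=\frac2\pi\sqrt{h_*}\approx0.2047.
\]
For fixed $\lambda>0$ and $-1<\theta<1$,
\[
\lim_{\alpha\to0}\sqrt\alpha\;n_p\big(1+\theta\sqrt{\alpha h(\lambda)},\alpha,\lambda\big)=\frac2\pi\sqrt{h(\lambda)(1-\theta^2)}.
\]
\end{corollary}

Taking $\theta<0$, we see that any given amount of damping creates arbitrarily many unstable poles in suitable systems which are stable for $\lambda=0$. In particular, no finite list of patterns can describe the functions $\lambda\mapsto n_p(q,\alpha,\lambda)$.

\begin{remark}
As a numerical illustration, not used in any proof, take $(q,\alpha,\lambda)=(1.02,0.02,0.3)$. Newton's method applied to $F$ locates four unstable poles, near $0.3\pm3.2j$ and $0.2\pm4.5j$.
\end{remark}

\section{Pattern of unstable poles for heavy bits}
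\label{pattern}
In this section we show that the bound $n_p\le2$ does hold when $\alpha$ is not small. Since
\[
\Im F(j\omega)=\omega\,(\alpha-\mu(\omega)),
\]
the Nyquist curve of $F$ can cross the real axis repeatedly only if $\mu$ fails to decrease at level $\alpha$.

\begin{lemma}
\label{mono}
Let $\lambda>0$, $\omega>0$. If $\mu_\omega:=\partial\mu/\partial\omega\ge0$, then $\mu<1/7$.
\end{lemma}

\begin{proof}
1) We first show $\vartheta>\pi/2$. On the imaginary axis, the Riccati equation (\ref{Z}) reads
\[
R'=2\lambda-2\omega^2R\mu,\qquad \mu'=R^2-\omega^2\mu^2-1.
\]
Differentiate with respect to $\omega^2$, and put $U=-\partial_{\omega^2}R-j\omega\,\partial_{\omega^2}\mu$. This gives $(\bar v^2U)'=\mu(2R+j\omega\mu)\bar v^2$, with $U=0$ at $\tau=0$. Hence
\[
U(1)=\int_0^1\mu\,(2R+j\omega\mu)\,\frac{\bar v(\tau)^2}{\bar v(1)^2}\,d\tau .
\]
By Lemma \ref{basic}, $0<\arg(2R+j\omega\mu)<-\arg Z\le\vartheta(\tau)$. The argument of the integrand thus lies in $(0,2\vartheta(1))$. If $\vartheta(1)\le\pi/2$, then $\Im U(1)>0$, which means $\mu_\omega<0$, contrary to the hypothesis.

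2) From here on $\tau=1$. We differentiate $Z$ in (\ref{refl}), using
\begin{equation}
\label{der}
\frac{sz_s}{z}=-\frac{\lambda}{s+2\lambda},\qquad\sigma_s=\frac{s+\lambda}{\sigma},\qquad\frac{r_s}{r}=-\frac1\sigma,
\end{equation}
and $4\zeta/(1+\zeta)^2=2\lambda/((s+2\lambda)v^2)$. The result is
\[
sZ_s-Z=-\frac{s+3\lambda}{s+2\lambda}\,Z+\frac{\lambda(2s+2\lambda+1)}{(s+2\lambda)v^2}.
\]
At $s=j\omega$ the imaginary part of the left hand side is $-\omega^2\mu_\omega$. Therefore
\begin{align*}
-\omega^2\mu_\omega\,(\omega^2+4\lambda^2)|v|^2={}&\omega\mu|v|^2(\omega^2+6\lambda^2)+\lambda\omega\big[R|v|^2+(2\lambda-1)\cos2\vartheta\big]\\
&-2\lambda(\omega^2+2\lambda^2+\lambda)\sin2\vartheta .
\end{align*}
The square bracket is positive by Lemma \ref{basic}. Put $\gamma=a/b=\delta/c\in(0,1)$, so that $c^2=1/(1-\gamma^2)$ and $\lambda/\omega=c^2\gamma$. Then $\mu_\omega\ge0$ implies
\begin{equation}
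\label{bad}
\omega\mu|v|^2<2\lambda\kappa\sin2\vartheta,\qquad
\kappa:=\frac{\omega^2+2\lambda^2+\lambda}{\omega^2+6\lambda^2}=\frac{1+\gamma^4+\gamma/(cb)}{1+4\gamma^2+\gamma^4}.
\end{equation}
In particular $\sin2\vartheta>0$. By 1), this forces $\vartheta>\pi$.

3) Formula (\ref{refl}) for $v$ holds at depth $\tau$ with $\sigma\tau$ in the exponents. By continuity in $\tau$,
\[
\vartheta=b+\arg(1+1/z)+\arg(1+\zeta)
\]
with principal values. Here $\tan\arg(1+1/z)=\delta/(1+2\delta^2+c)\le1/4$, and
\[
|\zeta|=\frac{c}{c+1}\,\frac{ae^{-2a}}{b}\le\frac1{2eb}.
\]
We use $b\ge\vartheta-\frac14-\arcsin|\zeta|$ three times. Starting from $|\zeta|<1$, it gives $b>1.3$, then $b>2.7$, and then $b>\vartheta-0.32>2.82$. Since $\sin2\vartheta\le\min\{1,2(\vartheta-\pi)\}$, we conclude that
\begin{equation}
\label{three}
b>2.8,\qquad|\zeta|<0.07,\qquad\frac{\sin2\vartheta}{b}<0.31.
\end{equation}

4) We claim $\gamma<1/2$. Otherwise $a\ge b/2>1.4$, and (\ref{refl}) gives
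\begin{align*}
\omega^2\mu|v|^2=\Re(\bar vv')&=\tfrac14|1+1/z|^2e^{2a}\big(a(1-|\zeta|^2)+2b\Im\zeta\big)\\
&\ge\tfrac14ae^{2a}\big(1-|\zeta|^2-2e^{-2a}\big)>0.21\,ae^{b}.
\end{align*}
As $\gamma\ge1/2$ and $\gamma/c\le1/2$, we also have $\kappa\le\frac{17}{33}+\frac{16}{33}\cdot\frac1{5.6}<0.605$. Now (\ref{bad}) and $\lambda\omega=ab$ give $0.21e^b<1.21b$. This is false for $b>2.8$.

5) By (\ref{refl}), $|v|^2=\frac{c+1}{2c(1+\gamma^2)}e^{2a}|1+\zeta|^2$. So (\ref{bad}) becomes
\[
\mu<2ae^{-2a}\cdot\frac{\sin2\vartheta}{b}\cdot\frac{2c}{c+1}\cdot\frac1{|1+\zeta|^2}\cdot\frac{\kappa(1+\gamma^2)}{1-\gamma^2}.
\]
The first factor is at most $1/e<0.368$, and the second is below $0.31$. As $c<2/\sqrt3$, the third is below $1.08$. This improves the bound in 3) to $|\zeta|<0.036$, so the fourth is below $1.08$, too. The last factor equals
\[
1+\frac{(1+\gamma^2)\gamma/(cb)-2\gamma^2+4\gamma^4+2\gamma^6}{1+3\gamma^2-3\gamma^4-\gamma^6}.
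\]
Here the denominator is at least $1$, and the numerator is at most $0.45\gamma-\frac78\gamma^2<0.06$. Altogether $\mu<0.368\cdot0.31\cdot1.08^2\cdot1.06<0.142<1/7$.
\end{proof}

\begin{theorem}
\label{heavy}
Let $\alpha\ge1/7$ and $\lambda>0$. Then $n_p\le2$ for every $q\in\mathbb R$. More precisely:
\begin{itemize}
\item If $\alpha\ge2\lambda+\frac43\lambda^2$, then $n_p=0$ for $q<1+2\lambda$, and $n_p=1$ for $q>1+2\lambda$.
\item If $\alpha<2\lambda+\frac43\lambda^2$, there is $q_c<1+2\lambda$ such that $n_p=0$ for $q<q_c$, $n_p=2$ for $q_c\le q\le1+2\lambda$, and $n_p=1$ for $q>1+2\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
1) We have $\mu(0)=\mu_0=2\lambda+\frac43\lambda^2$ by (\ref{origin}), and $\mu(\infty)=0$. If $\mu(\omega_1)\ge\alpha$ for some $\omega_1>0$, Lemma \ref{mono} shows that $\mu$ is strictly decreasing on $[0,\omega_1]$. So $\mu(\omega)=\alpha$ has no positive solution if $\alpha\ge\mu_0$, and exactly one, $\omega_c$, if $\alpha<\mu_0$.

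When $F$ has no zero on $j\mathbb R$, the argument principle gives $n_p=\frac12-\Delta/\pi$, where $\Delta$ is the increment of $\arg F(j\omega)$ over $[0,\infty)$. Note also that zeros in the open half plane persist under small changes of $q$.

2) Let $\alpha\ge\mu_0$. The curve $F(j\omega)$ starts at $1+2\lambda-q$ and stays in the upper half plane. Hence $\Delta=\pm\pi/2$, which gives the stated values. At $q=1+2\lambda$ there is no zero in the open half plane, by persistence, and the zero at the origin has order at most two.

3) Let $\alpha<\mu_0$ and $q_c=R(\omega_c)$. The curve runs through the lower half plane from $1+2\lambda-q$ to $q_c-q$, and then stays in the upper half plane. For $q\notin\{q_c,1+2\lambda\}$ this gives
\[
n_p=2\cdot{\bf 1}_{\{q>q_c\}}-{\bf 1}_{\{q>1+2\lambda\}}.
\]
At $q=1+2\lambda$ the origin is a simple zero, with $F_s(0)=\alpha-\mu_0<0$. It moves to the right when $q$ decreases. So $n_p>0$ just below $1+2\lambda$, which proves $q_c<1+2\lambda$. It also shows that $n_p=2$ at $q=1+2\lambda$. At $q=q_c$ there is no zero in the open half plane, by persistence, and the zeros $\pm j\omega_c$ are simple because $\mu_\omega(\omega_c)\ne0$.
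\end{proof}

\begin{remark}
The five scenarios in \cite{AN} have $\alpha\ge0.1828$, so Theorem \ref{heavy} applies to them. We have not optimized the constant $1/7$. The theorem describes the dependence on $q$. We do not prove that the five patterns in $\lambda$ listed in \cite{AN} are the only ones for $\alpha\ge1/7$.
\end{remark}

\section{Stabilization}
\label{stab}
We now ask whether a controller which depends only on $\lambda$ can remove the additional poles. Let $u=K_1y_1+K_2y_2$, where $K=[K_1,K_2]$ is proper and real rational. Since $n/d\to1/2$ as $s\to+\infty$, we call $K$ well-posed if $K_2(\infty)\ne2$. The closed-loop poles are the zeros of
\[
\det(sI-A_K)\,(d-K_1-K_2n),
\]
where $A_K$ is the state matrix of a minimal realization.

The reflection at the top would vanish for $K=[0,1-z]$. Truncating $1-z=-\lambda/s+O(s^{-2})$, as one does to construct absorbing boundary conditions \cite{EM}, suggests an integrator with gain $\lambda$. Although this is a high frequency approximation, it settles the count at all frequencies.

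\begin{theorem}
\label{PI}
Let $\lambda>0$ and $K=[0,-\lambda/s]$. For each $\alpha>0$ there is $\widetilde q_c=\widetilde q_c(\alpha,\lambda)>1$ such that the closed loop has no pole in $\Cp$ for $q<\widetilde q_c$, and exactly two for $q\ge\widetilde q_c$.
\end{theorem}

\begin{proof}
1) Put $g=\lambda\sinh(\sigma\tau)/\sigma$ and $f=v+g$. Then
\[
f'=(s+\lambda)f-\lambda g,\qquad g'=\lambda f-(s+\lambda)g,\qquad f(0)=1,\quad g(0)=0.
\]
For $s\in\Cp$ this implies $|f|'\ge\lambda(|f|-|g|)\ge|g|'$ almost everywhere. Hence $|f|-|g|\ge1$ for all $\tau$, and $|f|'\ge\lambda$. At $\tau=1$ we get
\begin{equation}
\label{fg}
|f|\ge1+\lambda,\qquad1-|g/f|\ge1/|f|.
\end{equation}
By (\ref{dn}), the closed-loop poles are the zeros of $sd+\lambda n=sf\widetilde F$, where
\[
\widetilde F=\widetilde Z+\alpha s-q,\qquad\widetilde Z=\frac{f'}{sf}=1+\frac\lambda s\Big(1-\frac gf\Big).
\]
The only singularity of $\widetilde F$ in $\Cp$ is a simple pole at $0$, with residue $\lambda/(1+\lambda)$. So $s=0$ is not a closed-loop pole, and we have to count the zeros of $\widetilde F$.

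2) Write $\widetilde Z(j\omega)=\widetilde R-j\omega\widetilde\mu$ for $\omega>0$. The quotient $g/f=\lambda/(s+\lambda+\sigma\coth\sigma)$ has negative imaginary part. With (\ref{fg}) this gives
\[
\widetilde R=1-\frac\lambda\omega\Im\frac gf>1,\qquad\omega\widetilde\mu=\frac\lambda\omega\Big(1-\Re\frac gf\Big)\ge\frac{\lambda}{\omega|f|}.
\]
In particular $\widetilde\mu(0+)=\infty$ and $\widetilde\mu(\infty)=0$.

3) We have $\widetilde Z=z(1-\widetilde\zeta)/(1+\widetilde\zeta)$ with $\widetilde\zeta=-r^2e^{-2\sigma}$. Moreover $1-\widetilde Z^2/z^2=-\lambda^2/(\sigma f)^2$, because $\sigma^2f^2-f'^2$ does not depend on $\tau$. Differentiating with the help of (\ref{der}), we find
\[
s\widetilde Z_s-\widetilde Z=-\frac{s+3\lambda}{s+2\lambda}\,\widetilde Z-\frac{\lambda^2(s+\lambda+1)}{s(s+2\lambda)f^2}.
\]
At $s=j\omega$, the first term on the right has imaginary part
\[
\frac{\omega\widetilde\mu(\omega^2+6\lambda^2)+\lambda\omega\widetilde R}{\omega^2+4\lambda^2}>\omega\widetilde\mu\ge\frac\lambda{\omega|f|}.
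\]
The second has modulus at most $\frac{\lambda}{\omega|f|^2}\max\{\lambda,\frac{1+\lambda}2\}$, which is less than $\frac\lambda{\omega|f|}$ by (\ref{fg}). Thus $-\omega^2\widetilde\mu_\omega>0$ for all $\omega>0$.

4) Consequently $\widetilde\mu(\omega)=\alpha$ has exactly one solution $\omega_c$. Put $\widetilde q_c=\widetilde R(\omega_c)>1$. The curve $\widetilde F(j\omega)$ comes from $-j\infty$, crosses the real axis once, at $\widetilde q_c-q$, and leaves towards $+j\infty$. Its argument changes by $\Delta=\pi$ if $q<\widetilde q_c$, and by $\Delta=-\pi$ if $q>\widetilde q_c$. The argument principle, with an indentation at $0$, counts $1-\Delta/\pi$ zeros. At $q=\widetilde q_c$ there is no zero in the open half plane, by persistence, and the zeros $\pm j\omega_c$ are simple.
\end{proof}

The gray and blue scenarios of \cite{AN} have $q<1$, so this controller leaves no unstable pole in their linearizations. We make no claim about its $H_\infty$-performance. Our last result shows that its high frequency behavior is forced.

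\begin{theorem}
\label{unique}
Let $\lambda>0$, and let $K$ be proper, real rational and well-posed. Suppose $K$ is not of the form $[0,-\lambda/s]+O(s^{-2})$ as $s\to\infty$. Then for all $N,M>0$ there exist $0<q<1$ and $\alpha>0$ such that the closed loop has at least $N$ poles in $\Re s>M$.
\end{theorem}

\begin{proof}
By (\ref{dn}), $n=\frac{e^\sigma}{2z}(P+e^{-2\sigma}Q)$. Together with (\ref{refl}) this gives
\[
\Psi:=2ze^{-\sigma}(d-K_1-K_2n)=(z+1-K_2)P-2zK_1e^{-\sigma}-(z-1+K_2)Qe^{-2\sigma}.
\]
Zeros of $\Psi$ of large modulus are closed-loop poles. Put $s=2\pi jl+w$ with $\Re w>0$, and let the integer $l$ tend to infinity. Locally uniformly in $w$, we have $s(z-1)\to\lambda$ and $e^{-\sigma}\to\eta:=e^{-\lambda-w}$. Let $\epsilon>0$ be small.

1) If $K(\infty)=[\beta_1,\beta_2]\ne0$, take $q=1-\epsilon$ and $\alpha=l^{-2}$. Then
\[
\Psi\to(2-\beta_2)\epsilon-2\beta_1\eta-(2-\epsilon)\beta_2\eta^2 .
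\]

2) If $K(\infty)=0$, then by hypothesis $[sK_1,sK_2+\lambda]\to[\beta_1,\beta_2]\ne0$. Take $q=1$ and $\alpha=(\lambda-\epsilon)/(2\pi l)^2$. Then $sP\to\epsilon$ and $Q\to2$, so that
\[
s\Psi\to2\epsilon-2\beta_1\eta-2\beta_2\eta^2 .
\]

3) In both cases the limit is a polynomial in $\eta$. For $\epsilon=0$ it is not identically zero and has the root $\eta=0$. For $\epsilon>0$ its constant term is nonzero. So for small $\epsilon>0$ it has a root with $0<|\eta|<e^{-\lambda-M}$. As a function of $w$, the limit then has infinitely many zeros in $\Re w>M$. By Hurwitz's theorem, $\Psi$ has at least $N$ zeros there once $l$ is large. In case 2) these persist when $q$ is lowered slightly.
\end{proof}

A PI controller $K=K_P+K_I/s$ with $K_P,K_I\in\mathbb R^{1\times2}$ is of the form $[0,-\lambda/s]+O(s^{-2})$ only if $K_P=0$ and $K_I=[0,-\lambda]$. This proves the following

\begin{corollary}
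Fix $\lambda>0$. Among well-posed PI controllers, including static ones, $K=[0,-\lambda/s]$ is the only one for which the number of unstable closed-loop poles is bounded over $q\in\mathbb R$, $\alpha>0$. It is also the only one which leaves no unstable pole for all $0<q<1$, $\alpha>0$.
\end{corollary}

\section*{Conclusion}
We have determined the number of unstable poles of (\ref{system}) up to an absolute constant, for all $\alpha,\lambda>0$ and all $q$. It is at most two for $\alpha\ge1/7$. For light bits with $q$ near $1$, viscous damping produces on the order of $\alpha^{-1/2}$ unstable poles, and their number follows a semicircle law in $q$. They are caused by the weak reflection which damping creates at the matched end. No fixed static feedback keeps their number bounded, whereas a single integrator with gain $\lambda$ leaves at most two unstable poles, and none for $q\le1$.

\end{document}
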